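\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Optimality Proof for Network Coding Broadcast to Two Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a file is broadcast with random linear network coding applied batch by batch, the sender must decide in every slot which batch to encode. Skevakis and Lambadaris showed that the Least Received (LR) policy minimizes the expected completion time for two receivers that take the batches in order, over independent and identically distributed ON/OFF channels whose current states are known to the sender.

We give a short proof of their theorem. It is one induction on the number of slots left before a deadline, with no partition of the state space and no computation of boundary values. It also shows that, in the same model, LR maximizes the probability of meeting every deadline. The restriction to two receivers cannot be dropped: we exhibit a system with three receivers in which LR does not minimize the expected completion time.
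\end{abstract}

\section{Introduction}

Wireless networks often have to deliver the same large file to several users over unreliable links. Different users lose different packets, so an uncoded retransmission may help only a few of them. Network coding avoids this by sending combinations of packets. In Random Linear Network Coding (RLNC), a batch of $K$ packets is combined with random coefficients, and any $K$ independent combinations suffice to decode it (\cite{ho}, \cite{eryilmaz}).

Since the cost of decoding grows with $K$, a long file is cut into several batches. The receivers may then be waiting for different batches, and the sender has to choose between them. Skevakis and Lambadaris \cite{sl1} proposed the \textit{Least Received (LR)} policy, which favours the connected receiver that is furthest behind. In \cite{sl2} they showed, by Dynamic Programming (DP), that LR minimizes the expected completion time for two receivers with i.i.d.\ ON/OFF channels. Their proof divides the state space into regions, computes the value function on a boundary, and carries three families of inequalities from region to region. Some steps are omitted there for lack of space.

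In this paper we a) \textit{give a short and complete proof of the two-receiver theorem}, for every file size, batch size, positive connection probability and initial state, and b) \textit{show that LR can be suboptimal with three receivers}. The proof rests on one observation: if the packet counts of two receivers lie in the same batch, they still do after being moved towards each other. Hence whatever the sender can do in an unbalanced state, it can also do in a more balanced one. We apply this to the probability of meeting a deadline. The result of \cite{sl2}, including its strict preference for the lagging receiver, follows by summing over deadlines.

The general method comes from queueing control. Carrying monotonicity, symmetry and a balancing inequality through a DP recursion is the classical way to justify joining the shortest queue (\cite{winston}, \cite{koole}), and permitting the controller to withhold service is also a familiar device. If missing packets are viewed as queued jobs, LR resembles the Longest Connected Queue policy of Tassiulas and Ephremides \cite{te}, except that one transmission may serve both queues. Our two inequalities are the finite-horizon counterparts of (5a)--(5c) in \cite{sl2}. What we add is a formulation in which each takes a few lines to prove.

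The only other argument for the theorem that we know is due to Skevakis, Lambadaris and Halabian \cite{slh} (see also \cite{slh2}). It compares sample paths through five lemmas and a sequence of policy modifications, and it is stated for any number of receivers. Our example shows that this general statement does not hold.

Section II recalls the model. Section III sets up the Markov Decision Process (MDP) and contains the entire proof. Section IV, on which the proof does not depend, gives the example with three receivers, and Section V concludes.

\section{System Model}

We use the model of \cite{sl2}. A base station sends a file of $F$ packets, cut into $F/K$ batches of $K$ packets, to $N$ receivers. In each slot, each receiver is connected with probability $p\in(0,1]$, independently across slots and receivers. The base station sees the set $C$ of connected receivers and then broadcasts one encoded packet from a batch of its choice.

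Receivers take the batches in order, and any $K$ encoded packets of a batch are assumed to be linearly independent. A receiver that has accepted $x$ packets is \textit{unfinished} if $x<F$, and its \textit{batch ID} is $h(x)=\lfloor x/K\rfloor$. It accepts the transmitted packet exactly when it is connected and unfinished and the packet comes from batch $h(x)$. The \textit{completion time} $T$ is the number of slots until every receiver has $F$ packets.

A policy chooses the batch from $C$ and the past, possibly at random. The LR policy chooses the smallest batch ID among the connected unfinished receivers.

\section{Optimality of the LR Policy}

Throughout this section $N=2$. The state is $s=(x,y)\in\{0,\dots,F\}^2$, where $x$ and $y$ are the packet counts of receivers 0 and 1.

\subsection{MDP and DP formulation}

Call a set $A$ of receivers \textit{admissible} at $s$ if its members are unfinished and all have the same batch ID. The empty set is always admissible. An action is an admissible set $A\subseteq C$. It moves the state to $s+\one_A$, where $\one_A\in\{0,1\}^2$ is the indicator vector of $A$.

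Every transmission of Section II serves such a set. By allowing all of them, we also let the base station serve only one of two receivers that could both use the packet. LR never uses this freedom, so it suffices to prove that LR is optimal in this larger class of policies.

Let $W_0(s)$ be $1$ if $s=(F,F)$ and $0$ otherwise, and define
\begin{equation}
W_{n+1}(s)=\E\Bigl[\,\max_{\substack{A\subseteq C\\ A\text{ admissible at }s}} W_n(s+\one_A)\Bigr],
\label{dp}
\end{equation}
where the expectation is over $C$. For every policy $\pi$ and initial state $s$,
\begin{equation}
\Prob^{\pi}_s(T\le n)\le W_n(s).
\label{bound}
\end{equation}
Indeed, equality holds for $n=0$, and given $C$ and $A$ in the first slot, the rest of $\pi$ is a policy started at $s+\one_A$, so (\ref{bound}) follows by induction. The same induction gives equality in (\ref{bound}) for any rule $A=A(s,C)$ that attains the maximum in (\ref{dp}) for all $n$, $s$ and $C$.

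Since the recursion treats the two receivers alike, $W_n(x,y)=W_n(y,x)$.

\subsection{Proof of Optimality}

We first show that an extra packet never hurts, and that it helps the lagging receiver at least as much as the leading one.

\begin{lemma}
For every $n\ge0$,
\begin{align}
W_n(x,y)&\le W_n(x+1,y) &&\text{if } x<F, \label{mono}\\
W_n(x,y+1)&\le W_n(x+1,y) &&\text{if } x\le y<F. \label{bal}
\end{align}
\end{lemma}

\begin{IEEEproof}
For $n=0$ both left sides vanish. Assume the inequalities for $n$. Fix $C$ and an action $A$ at the state on the left, and write $\one_A=(a,b)$. By (\ref{dp}), it suffices to find an action at the state on the right that leads to a value of $W_n$ at least as large.

For (\ref{mono}), take $A\setminus\{0\}$. It is admissible because receiver 1 has the same count in both states. The new states are $(x+a,y+b)$ and $(x+1,y+b)$. They coincide if $a=1$, and (\ref{mono}) for $n$ applies if $a=0$.

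For (\ref{bal}), the case $x=y$ is an equality by symmetry. If $x<y$, take $A$ itself. Since
\[
x<x+1\le y<y+1\le F,
\]
both receivers are unfinished at $(x+1,y)$, and $h(x)=h(y+1)$ implies $h(x+1)=h(y)$. So $A$ is admissible at $(x+1,y)$. The new states are $(x',y'+1)$ and $(x'+1,y')$, where $(x',y')=(x+a,y+b)$. Here $x'\le x+1\le y\le y'$, and $y'<F$ because $(x',y'+1)$ is a state. Thus (\ref{bal}) for $n$ applies.
\end{IEEEproof}

Write $V^\pi(s)=\E^\pi_s[T]$ and $V=V^{\mathrm{LR}}$.

\begin{theorem}
Let $N=2$, with any $F$, $K$ and $p\in(0,1]$ as in Section II. For every initial state $s$, policy $\pi$ and $n\ge0$,
\begin{equation}
\Prob^{\mathrm{LR}}_s(T\le n)\ge\Prob^{\pi}_s(T\le n)
\quad\text{and}\quad V(s)\le V^\pi(s).
\label{opt}
\end{equation}
Moreover, $V$ is finite, and serving the lagging receiver is strictly better than serving the leading one:
\begin{equation}
V(x+1,y)<V(x,y+1)\qquad\text{if } x<y<F.
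\label{strict}
\end{equation}
\end{theorem}

\begin{IEEEproof}
By (\ref{mono}) and symmetry, $W_n$ is nondecreasing in each coordinate. Let $U$ be the set of connected unfinished receivers. If $U$ is admissible, LR serves $U$, and every other action is a subset of $U$. Otherwise $U=\{0,1\}$ and the batch IDs differ, say with $x<y<F$. The actions $\emptyset$, $\{1\}$ and $\{0\}$ then lead to the values
\[
W_n(x,y)\le W_n(x,y+1)\le W_n(x+1,y),
\]
and LR takes the last. In both cases LR attains the maximum in (\ref{dp}), so it achieves equality in (\ref{bound}). As $\E[T]=\sum_{n\ge0}\Prob(T>n)$, this proves (\ref{opt}) and gives $V=\sum_{n\ge0}(1-W_n)$.

Until completion, LR raises $\min(x,y)$ by one whenever both receivers are connected. Hence $V\le F/p^2$. For $x<y<F$ and $m=F-x-1$, the same fact gives $W_m(x+1,y)\ge p^{2m}$. On the other hand $W_m(x,y+1)=0$, since receiver 0 needs $m+1$ packets. So (\ref{bal}) is strict at $n=m$, and summing it over $n$ gives (\ref{strict}).
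\end{IEEEproof}

The second inequality in (\ref{opt}) is the theorem of \cite{sl2}, and (\ref{strict}) is the strict comparison of the two decisions made there.

\section{An Example with Three Receivers}

In the experiments of \cite{sl2}, LR outperformed two other policies with 5 and with 20 receivers, which suggested that it is optimal for every $N$. With three receivers, however, one packet for the lagging receiver can cost two packets for the others. We test this trade by exact calculation.

\begin{proposition}
Let $N=3$, $K=3$, $F=6$ and $0<p\le 1/100$. Starting from $(0,0,0)$, LR does not minimize $\E[T]$, even among policies that serve someone whenever possible.
\end{proposition}

\begin{IEEEproof}
With positive probability, all receivers are connected in slots 1, 2 and 4, and only receivers 1 and 2 are connected in slot 3. Slot 4 then starts at $(2,3,3)$, and LR moves to $(3,3,3)$. Let $\pi$ send the other batch in this one situation, moving to $(2,4,4)$, and follow LR otherwise. With $V$ again the expected completion time under LR, it suffices to show that $V(2,4,4)<V(3,3,3)$.

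Let $\lambda=-\ln(1-p)\le p/(1-p)\le1/99$. The wait for one connection has the law of $\lceil Z/\lambda\rceil$, where $Z$ is exponential with mean 1. The wait $B_k$ for $k$ connections can therefore be realized so that
\[
G_k/\lambda\le B_k\le G_k/\lambda+k,
\]
where $G_k$ is a sum of $k$ independent copies of $Z$. Below, the variables inside each maximum or minimum are independent.

From $(3,3,3)$, an unfinished receiver is served whenever it is connected. Hence
\[
V(3,3,3)\ge\E\max(G_3,G_3',G_3'')/\lambda.
\]
From $(2,4,4)$ the same is true, except that receivers 1 and 2 lose the first slot in which receiver 0 is connected. That slot is determined by channel 0, so deleting it from channels 1 and 2 leaves three independent Bernoulli sequences. Hence
\begin{align*}
V(2,4,4)&\le\E\max(B_4,B_2+1,B_2'+1)\\
&\le\E\max(G_4,G_2,G_2')/\lambda+4.
\end{align*}

The expected minimum of $G_{k_1},\dots,G_{k_r}$ is
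\[
\mu_{k_1\cdots k_r}=\int_0^\infty e^{-rt}\prod_{i=1}^r\Bigl(\sum_{j=0}^{k_i-1}\frac{t^j}{j!}\Bigr)dt.
\]
Expanding and using $\int_0^\infty t^je^{-rt}dt=j!/r^{j+1}$, we obtain
\begin{gather*}
\mu_{22}=\tfrac54,\qquad \mu_{42}=\tfrac74,\qquad \mu_{33}=\tfrac{33}{16},\\
\mu_{422}=\tfrac{872}{729},\qquad \mu_{333}=\tfrac{409}{243}.
\end{gather*}
By inclusion--exclusion, the two expected maxima are
\begin{align*}
9-3\mu_{33}+\mu_{333}&=\tfrac{45}{16}+\tfrac{409}{243},\\
8-2\mu_{42}-\mu_{22}+\mu_{422}&=\tfrac{13}{4}+\tfrac{872}{729}.
\end{align*}
The first exceeds the second by $577/11664$. Therefore $V(3,3,3)-V(2,4,4)\ge 99\cdot\frac{577}{11664}-4>0$.
\end{IEEEproof}

Proposition 1 contradicts Theorem II.1 of the preprint \cite{slh}, which asserts optimality for every $N$ in this model. The abstract of \cite{slh2} announces the same result, but we have not examined its full text. The argument in \cite{slh} relies on its Lemma 1, according to which receivers that are behind within the lowest batch cannot get ahead of the others while they all remain in that batch. Such overtaking does occur: for $K\ge3$, two slots in which only receiver 0 is connected take $(0,1)$ to $(2,1)$.

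\section{Conclusions}

For two receivers with i.i.d.\ ON/OFF channels, the optimality of LR follows from two inequalities, each proved by copying an action from one state to a neighbouring one. The argument gives optimality for every deadline, and hence in expectation. With three receivers LR can be suboptimal, because balancing the receivers competes with serving more of them at once. We leave open how to describe an optimal policy for $N\ge3$, and how far from optimal LR can be.

\end{document}
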